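# Quantifying Subsumption via Errors: The Exponent Can Be Superpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *error* of a clause on a sample is the fraction of its ground instances which fail. We study how the error changes when a clause is generalized by the Learning Operators under Subsumption of Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz. We show that a small error of $C_1$ forces a small error of $C_2$ on all samples iff $C_1$ is reached from $C_2$ by operators which copy variables. In that case $err(C_1)\ge err(C_2)^{\rho}$ with $\rho\le 2^d$, where $d$ is the number of operators. The same holds for programs. Our main result is that the best exponent $\rho$ is not bounded by any polynomial in the size $n$ of the clauses. For reduced definite clauses of a fixed finite language with a binary function symbol, it can be as large as $n^{(1/8-o(1))\log n}$. The proof also shows that Sidorenko's inequality has no polynomial approximation for hypergraphs of unbounded uniformity: for infinitely many $r$, some $r$-partite $r$-uniform hypergraph with $2r$ vertices and $O(r\log^2 r)$ edges has Sidorenko exponent at least $r^{(1/2-o(1))\log r}$.

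## 1 Introduction

Subsumption, introduced by Plotkin [17], is useful in clausal learning because it transfers truth: if $C_1$ subsumes $C_2$ and $C_1$ has no counterexamples, then $C_2$ has none. Clauses learned from data usually have some counterexamples, so one would like to know what remains of this principle when $C_1$ has only a few.

Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz [7] decomposed subsumption into elementary steps, the Learning Operators under Subsumption (LOS), and measured the closeness of two clauses by the least number $dc$ of steps between them. They ended with two problems: to quantify the subsumption relation, and to find further links between their operators and the semantics of logic programs. Their quasi-metric is syntactic, and their semantic theorem only uses whether the distance is finite.

In this paper we give a semantic meaning to the number of steps. Let $err(C)$ be the probability that a random ground instance of $C$ fails on a sample, and let $\rho$ be the least exponent such that
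$$err(C_1)\ \ge\ err(C_2)^{\rho}$$
on every sample. We single out the *copying* LOS and prove that $\rho$ is finite exactly when a chain of them leads from $C_2$ to $C_1$. A chain of length $d$ gives $\rho\le 2^d$.

The main question is whether such a fast growth reflects anything real. If literals failed independently, the exponent would be at most the number of literals of $C_1$. One may therefore expect $\rho$ to be about the size of the clauses, or at worst polynomial in it. We prove that this is false when the number of variables in a literal is not bounded. For $1\le k\le r/2$ we obtain clauses at distance $dc=r$, with $O(k4^k\log r)$ literals, for which
$$\rho\ \ge\ \binom r0+\binom r1+\dots+\binom rk .$$
For $r=4^k$ this is superpolynomial in their size. A random choice of the literals works with high probability.

The result also concerns a problem of extremal combinatorics, posed by Nie and Spiro [15]: to bound how far a hypergraph is from satisfying Sidorenko's inequality. The earlier lower bounds of which we are aware are at most linear in the size of the hypergraph. We show that no polynomial upper bound is valid for all uniformities.

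Sections 3 and 4 present the operators and the associated distance. Section 5 contains the main theorem. Sections 6 and 7 deal with programs and hypergraphs.

## 2 Preliminaries

We fix a first-order language with at least one constant and one function symbol of positive arity, and we follow the notation of [7]. Clauses are finite sets of literals, and programs are non-empty finite sets of non-empty clauses. We write $C\succeq D$ if $C\theta\subseteq D$ for some substitution $\theta$. A clause is *reduced* if it subsumes none of its proper subsets. Its *size* is the number of occurrences of predicate symbols, function symbols and variables in it. Variables and constants have height $0$. We put $[r]=\{1,\dots,r\}$, and $\log$ has base 2.

$Pos(L,t)$ is the set of positions of the term $t$ in the literal $L$, and $L[P\leftarrow x]$ is the result of writing $x$ at the positions in $P$. An *assignment* $\Delta$ associates to each literal $L$ a set $\Delta(L)$ of subsets of $Pos(L,t)$, where $t$ does not depend on $L$. If the variable $x$ occurs in no literal $L$ with $\Delta(L)\neq\emptyset$, the mapping
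$$C\ \mapsto\ C\{\Delta/x\}=\{L[P\leftarrow x] : L\in C,\ P\in\Delta(L)\}$$
is a *LOS*. The quasi-distance $dc(C_2,C_1)$ is the least length of a chain of LOS which transforms $C_2$ into $C_1$. It is finite iff $C_1\succeq C_2$ [7].

**Definition 1.** *A* sample *is a triple $\mathcal M=(I,J,X)$, where $I$ and $J$ are sets of ground atoms and $X$ is a non-empty finite set of ground terms. A negative ground literal* fails *if its atom belongs to $I$. A positive ground literal* fails *if it does not belong to $J$. The* error *$err_{\mathcal M}(C)$ is the probability that all the literals of $C\sigma$ fail, where $\sigma$ gives independent uniform values in $X$ to the variables of $C$.*

If $I=J$, the error is the fraction of instances of $C$ over $X$ which are false in $I$. The general case is suited to the immediate consequence operator. A definite program $P$ satisfies $T_P(I)\subseteq J$ iff its clauses have error $0$ on $(I,J,X)$ for every $X$.

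Three facts follow from the definition. Renaming a clause does not change its error. If $C\subseteq D$, then $err_{\mathcal M}(C)\ge err_{\mathcal M}(D)$. Finally, any set of ground literals is the set of failing literals for suitable $I$ and $J$.

## 3 The Copying Operators

We begin with two examples. One LOS transforms $C_2=\{p(x,x)\}$ into $C_1=\{p(x,y)\}$. If the failing literals are those of the form $p(t,t)$, then $C_2$ has error $1$ and $C_1$ has error $1/|X|$. The general clause is almost true, although the specific one is always false.

Now consider
$$C_2\equiv gp(x,z)\leftarrow par(x,y),par(y,z)\qquad C_1\equiv gp(x,z)\leftarrow par(x,y),par(w,z).$$
Again one LOS is enough, but here each literal keeps all the occurrences of $y$ or replaces all of them. We shall see that this forces $err(C_1)\ge err(C_2)^2$.

**Definition 2.** *A LOS $\{\Delta/x\}$ is* copying *if there is a variable $y$ such that $\Delta(L)\subseteq\{\emptyset,Pos(L,y)\}$ for every literal $L$.*

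**Definition 3.** *$C_1$* robustly subsumes *$C_2$ if $C_1\theta\subseteq C_2$ for some $\theta$ which maps variables to variables and is injective on $Var(L)$ for each $L\in C_1$.*

A copying LOS corresponds to one application of the Cauchy–Schwarz inequality.

**Proposition 1.** *If $\{\Delta/x\}$ is a copying LOS, then $err_{\mathcal M}(C\{\Delta/x\})\ge err_{\mathcal M}(C)^2$ for every clause $C$ and every sample $\mathcal M$.*

*Proof.* Let $y$ be as in Definition 2 and put $C'=\{L\in C:\Delta(L)\neq\emptyset\}$, so that $x\notin Var(C')$. If $y\notin Var(C')$, then $C\{\Delta/x\}=C'\subseteq C$ and we are done.

Otherwise $x\ne y$ and $C\{\Delta/x\}\subseteq C'\cup C'\{y/x\}$. Let $g$ be the probability that all the literals of $C'$ fail, given the values of its variables other than $y$. The values of $x$ and $y$ are independent, so
$$err_{\mathcal M}(C'\cup C'\{y/x\})=\mathbb E[g^2]\ge(\mathbb E[g])^2=err_{\mathcal M}(C')^2\ge err_{\mathcal M}(C)^2.\qquad\square$$

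The next two lemmas show that the copying operators account for every guarantee of this kind.

**Lemma 1.** *Let $x\neq y$ be variables which do not occur together in any literal of $D$. If $D\{x/y\}\subseteq C$, then $D=C\{\Delta/x\}$ for some copying LOS.*

*Proof.* Put $\Delta(L)=\{Pos(L',x):L'\in D,\ L'\{x/y\}=L\}$. Let $L'\in D$ and $L=L'\{x/y\}$. Then $L\in C$, $x\notin Var(L)$ and $L[Pos(L',x)\leftarrow x]=L'$. If $x$ does not occur in $L'$, then $Pos(L',x)=\emptyset$. If it does, then $y$ does not, and $Pos(L',x)=Pos(L,y)$. $\square$

**Lemma 2.** *Let $P$ be a finite set of clauses, none of which robustly subsumes the clause $D$. There is $\varepsilon>0$ such that, for every $\delta>0$, some sample satisfies $err_{\mathcal M}(D)\ge\varepsilon$ and $err_{\mathcal M}(C)<\delta$ for all $C\in P$.*

*Proof.* Let $b$ bound the heights of the terms in $P$ and $D$, and let $v=|Var(D)|$. Take a set $X$ of $(v+1)N$ ground terms whose heights exceed $b$ and differ pairwise by more than $b$. Choose disjoint subsets $X_y\subseteq X$ of cardinality $N$, one for each $y\in Var(D)$. Let the failing literals be the literals $L'\tau$ with $L'\in D$ and $y\tau\in X_y$ for all $y\in Var(D)$. Then $err_{\mathcal M}(D)\ge\varepsilon$, where $\varepsilon=(v+1)^{-v}$.

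Instantiate over $X$ a non-variable term of height at most $b$. Either the result has height at most $b$, or its height exceeds that of some member of $X$ by a number between $1$ and $b$. In both cases it is outside $X$. Hence, in an instance over $X$ of a literal of $P$ or $D$, the outermost occurrences of members of $X$ are exactly at the positions of the variables.

Let $C\in P$, and suppose that all the literals of $C\sigma$ fail for some injective $\sigma:Var(C)\to X$. For each $L\in C$ we have $L\sigma=L'\tau$ with $L'$ and $\tau$ as above. Thus $L$ and $L'$ have variables at the same positions and agree elsewhere. Where $L$ has $z$ and $L'$ has $y$, we have $z\sigma=y\tau\in X_y$.

Define $z\theta$ to be the unique $y$ with $z\sigma\in X_y$. Then $L\theta=L'$. If $z,z'\in Var(L)$ have the same image $y$, then $z\sigma=y\tau=z'\sigma$, so $z=z'$. Therefore $C$ robustly subsumes $D$, a contradiction.

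It follows that only non-injective substitutions contribute to the error of $C$. So $err_{\mathcal M}(C)\le|Var(C)|^2/N$, which is less than $\delta$ for large $N$. $\square$

**Theorem 1.** *For two clauses $C_1$ and $C_2$, the following are equivalent:*

1. *$C_1$ robustly subsumes $C_2$.*
2. *Some chain of copying LOS transforms $C_2$ into $C_1$.*
3. *There is $s\ge1$ such that $err_{\mathcal M}(C_1)\ge err_{\mathcal M}(C_2)^s$ on every sample.*
4. *For every $\varepsilon>0$ there is $\delta>0$ such that, on every sample, $err_{\mathcal M}(C_1)<\delta$ implies $err_{\mathcal M}(C_2)<\varepsilon$.*

*Proof.* (1)⇒(2). Let $\theta$ be as in Definition 3, let $Var(C_1)=\{v_1,\dots,v_n\}$, and take new variables $z_1,\dots,z_n$. Apply to $C_1$, one after another, the bindings
$$\{v_1/z_1\},\dots,\{v_n/z_n\},\{z_1/v_1\theta\},\dots,\{z_n/v_n\theta\}.$$
The result is $C_1\theta\subseteq C_2$. No step identifies two variables of the same literal, so Lemma 1 reverses each step. If $n=0$, then $C_1\subseteq C_2$ and we apply Lemma 1 once, with any two variables.

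(2)⇒(3) follows from Proposition 1, and (3)⇒(4) holds with $\delta=\varepsilon^s$. Lemma 2 gives (4)⇒(1). $\square$

## 4 A Weak Metric Based on Errors

By Theorem 1, if small error is transferred at all, it is transferred by a power law. The exponent provides a semantic measure of closeness.

**Definition 4.** *The* exponent *$\rho(C_2,C_1)$ is the least $s\ge1$ such that $err_{\mathcal M}(C_1)\ge err_{\mathcal M}(C_2)^s$ on every sample, or $+\infty$ if there is none. We put $ds(C_2,C_1)=\log\rho(C_2,C_1)$. We denote by $dk(C_2,C_1)$ the least length of a chain of copying LOS from $C_2$ to $C_1$, or $+\infty$ if there is none.*

The set of admissible $s$ is closed, so it has a least element if it is not empty. Clearly $dc\le dk$.

**Theorem 2.** *The mapping $ds$ vanishes on equal clauses and satisfies the triangle inequality. It is finite exactly where $dk$ is finite, and $ds\le dk$. If $C_1$ robustly subsumes $C_2$ by means of $\theta$, then*
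$$ds(C_2,C_1)\le|Var(C_1)|-|Var(C_1\theta)|.$$

*Proof.* Clearly $\rho(C,C)=1$. Exponents multiply when two inequalities are composed, which gives the triangle inequality. The comparison with $dk$ follows from Theorem 1 and Proposition 1.

For the last bound, consider the bindings in the proof of Theorem 1. A binding which only renames the current clause does not change its error. Any other binding reduces the number of variables by one, and costs at most a factor 2 in the exponent by Lemma 1 and Proposition 1. Finally, $err_{\mathcal M}(C_1\theta)\ge err_{\mathcal M}(C_2)$. $\square$

## 5 Lower Bounds

In this section the language contains a binary function symbol $f$ and unary predicate symbols $h,u,p$. For $r\ge2$ we abbreviate $f(t_1,f(t_2,\dots,f(t_{r-1},t_r)\dots))$ by $\langle t_1,\dots,t_r\rangle$. The same proofs apply to function-free clauses with $r$-ary predicates.

A *design* is a non-empty set of words $H\subseteq\{0,1\}^r$. Take variables $x_i^0,x_i^1$ for $i\in[r]$, and for a word $a$ put $x^a=\langle x_1^{a_1},\dots,x_r^{a_r}\rangle$. Writing $\mathbf 0$ and $\mathbf 1$ for the constant words, we consider the definite clauses
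$$D_r\ \equiv\ h(x^{\mathbf 0})\leftarrow u(x^{\mathbf 0}),\,p(x^{\mathbf 0}),\qquad\qquad C_H\ \equiv\ h(x^{\mathbf 0})\leftarrow u(x^{\mathbf 1}),\,\{p(x^a):a\in H\}.$$
The clause $C_H$ has $|H|+2$ literals and size $2r(|H|+2)$, and $D_r$ is no larger.

**Lemma 3.** *$C_H$ and $D_r$ are reduced, $D_r\not\succeq C_H$, and $dc(D_r,C_H)=dk(D_r,C_H)=r$. In particular, $\rho(D_r,C_H)\le2^r$.*

*Proof.* A substitution which maps either clause into itself fixes the literals with predicates $h$ and $u$, hence all the variables of the clause. One which maps $D_r$ into $C_H$ would have to send $x_i^0$ both to $x_i^0$ and to $x_i^1$.

The $r$ bindings $\{x_i^1/x_i^0\}$ transform $C_H$ into $D_r$, and Lemma 1 applies to each of them. So $dk\le r$. A LOS introduces at most one new variable, so $dc\ge r$. $\square$

We first describe the idea of the lower bound for $H=\{100,010,001\}$. Suppose that the values of the variables are vectors, and that $p$ holds of three unit vectors when their sum is zero. This can be checked from their pairwise inner products. Any two coordinates of the word $000$ occur together in some word of $H$. Hence the three $p$-atoms of $C_H$ force a fourth one, $p(x^{000})$, and a failing instance has to satisfy an equation which the clause does not mention.

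To force many equations, we attach independent vectors to *sets* of arguments. The next definition counts the equations obtained.

**Definition 5.** *Let $\mathcal S$ be a non-empty family of non-empty subsets of $[r]$. The* closure *of the design $H$ is*
$$Z(H,\mathcal S)=\{z\in\{0,1\}^r:\ \text{for all }S,T\in\mathcal S\text{ there is }a\in H\text{ with }a|_{S\cup T}=z|_{S\cup T}\}.$$
*Consider the matrix with a row for each $z\in Z(H,\mathcal S)$ and a column for each pair $(S,b)$, where $S\in\mathcal S$ and $b\in\{0,1\}^S$. Its entry is $1$ if $z|_S=b$ and $0$ otherwise. We denote its real rank by $rk(H,\mathcal S)$.*

For a finite set $X$ and $A\subseteq X^r$, put $\alpha(A)=|A|/|X|^r$. Given $2r$ elements $\xi_i^0,\xi_i^1\in X$, write $\xi^a=(\xi_1^{a_1},\dots,\xi_r^{a_r})$. Let $t_H(A)$ be the probability that $\xi^a\in A$ for all $a\in H$, when these elements are independent and uniform.

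**Proposition 2.** *Let $\mathcal S$ be as in Definition 5, and let $m\ge1$ and $q\ge2$ be integers. Put*
$$K=|\mathcal S|,\qquad Q=(Kq)^m(mq^2)^{K^2},\qquad c_r=4\cdot2^{2^r}.$$
*There are a finite set $X$ and a relation $A\subseteq X^r$ such that*
$$\alpha(A)\ge\frac1{2Q}\qquad\text{and}\qquad t_H(A)\le c_r\,q^{-m\cdot rk(H,\mathcal S)}\quad\text{for every design }H\subseteq\{0,1\}^r.$$

*Proof.* We divide the proof into five steps.

**Step 1: the relation.** The *type* of a family $(v_S)_{S\in\mathcal S}$ of vectors in $[q]^m$ is the pair formed by its sum $\sum_Sv_S$ and its matrix of inner products $(v_S\cdot v_T)_{S,T}$. There are at most $Q$ types. Fix a type $(c,\Gamma)$ which a uniformly random family has with probability $\beta\ge1/Q$.

Let $X$ have $N\ge\max\{16rQ^2,\ r\,q^{m2^r}\}$ elements. For each $S\in\mathcal S$ and each $\eta\in X^S$, choose a vector $w_S(\eta)\in[q]^m$, all the choices being uniform and independent. Put
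$$A=\{\xi\in X^r:\ (w_S(\xi|_S))_{S\in\mathcal S}\text{ has type }(c,\Gamma)\}.$$

**Step 2: its density.** Each tuple belongs to $A$ with probability $\beta$. The members of $\mathcal S$ are non-empty, so these events are independent for two tuples which differ in every coordinate. The remaining pairs of tuples are a fraction at most $r/N$ of all pairs. Hence $\alpha(A)$ has mean $\beta$ and variance at most $r/N$. By Chebyshev's inequality,
$$\Pr[\alpha(A)<\beta/2]\le\frac{4r}{N\beta^2}\le\frac14 .$$

**Step 3: the forced equations.** Let $H$ be a design, and suppose that $\xi^a\in A$ for all $a\in H$. We claim that
$$\sum_{S\in\mathcal S}w_S(\xi^z|_S)=c\qquad\text{for all }z\in Z(H,\mathcal S).\tag{1}$$
Fix $z$, and put $v_S=w_S(\xi^z|_S)$ and $\gamma=\sum_{S,T}\Gamma_{S,T}$. Since $(c,\Gamma)$ is the type of some family, $c\cdot c=\gamma$.

Given $S$ and $T$, take $a\in H$ which agrees with $z$ on $S\cup T$. Then $v_S$ and $v_T$ are the vectors with indices $S$ and $T$ in the family attached to $\xi^a$. That family has type $(c,\Gamma)$, so
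$$v_S\cdot v_T=\Gamma_{S,T}\qquad\text{and}\qquad v_S\cdot c=\sum_{U\in\mathcal S}\Gamma_{S,U}.$$
Summing these identities,
$$\Big\|\sum_Sv_S-c\Big\|^2=\gamma-2\gamma+\gamma=0,$$
which proves (1).

**Step 4: their probability.** Put $R=rk(H,\mathcal S)$, and fix the $2r$ elements so that $\xi_i^0\ne\xi_i^1$ for all $i$. To the column $(S,b)$ associate the vector $w_S((\xi_i^{b_i})_{i\in S})$. Different columns correspond to different random choices, so these vectors are independent and uniform in $[q]^m$.

The equations (1) form a linear system in these vectors, with the matrix of Definition 5. Choose $R$ linearly independent columns. Once the vectors of the other columns are given, the system has at most one solution for the $R$ chosen vectors. Hence (1) holds with probability at most $q^{-mR}$.

**Step 5: the choice of $A$.** Random elements satisfy $\xi_i^0=\xi_i^1$ for some $i$ with probability at most $r/N$. Since $R\le2^r$, Steps 3 and 4 give
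$$\mathbb E[t_H(A)]\le q^{-mR}+r/N\le2q^{-mR}.$$
There are fewer than $2^{2^r}$ designs, so $\sum_Hq^{m\cdot rk(H,\mathcal S)}\,t_H(A)$ has expectation at most $c_r/2$. By Markov's inequality, this sum exceeds $c_r$ with probability at most $1/2$. Together with Step 2, this shows that $A$ has both required properties with probability at least $1/4$. $\square$

**Theorem 3.** *For every design $H$ and every family $\mathcal S$ as in Definition 5,*
$$\rho(D_r,C_H)\ge rk(H,\mathcal S).$$
*The bound holds even if only samples with $I=J$ are considered.*

*Proof.* Take $X$ and $A$ from Proposition 2, and identify $X$ with a set of ground terms. Let $I=J$ consist of all the ground atoms with predicate $u$ and the atoms $p(\langle\xi_1,\dots,\xi_r\rangle)$ with $\xi\in A$. On this sample, $D_r$ has error $\alpha(A)$ and $C_H$ has error $t_H(A)$.

Put $R=rk(H,\mathcal S)$. Any exponent $s$ which is valid on all these samples satisfies
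$$c_r\,q^{-mR}\ \ge\ (2Q)^{-s}=\big(2K^mm^{K^2}\big)^{-s}\,q^{-s(m+2K^2)}$$
for all $m$ and $q$. Letting $q\to\infty$ gives $s(m+2K^2)\ge mR$. Letting then $m\to\infty$ gives $s\ge R$. $\square$

For example, $\mathcal S=\{[r]\}$ gives $\rho(D_r,C_H)\ge|H|$, the bound suggested by independence. For $H=\{0,1\}^r$ we deduce $ds=dk=dc=r$, so the upper bounds of Theorem 2 are attained. That clause has exponential size. To obtain small clauses we use covering arrays.

**Definition 6.** *Let $t\le r$. A design $H\subseteq\{0,1\}^r$ has* strength *$t$ if its words show all the $2^t$ patterns on every set of $t$ coordinates.*

We can now state the main result.

**Theorem 4.** *Let $1\le k\le r/2$.*

1. *If $H$ has strength $2k$, then*
$$\sum_{j=0}^k\binom rj\ \le\ \rho(D_r,C_H)\ \le\ 2^r.$$
2. *If $H$ is formed by drawing $e\ge3k\,4^k\ln(2r)$ independent uniform words, then it has strength $2k$ with probability at least $1-(2r)^{-k}$.*

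*Proof.* (1) Let $\mathcal S$ be the family of all the $k$-element subsets of $[r]$. Since $|S\cup T|\le2k$, the closure of $H$ is $\{0,1\}^r$. The columns of the matrix span the same space as the functions on $\{0,1\}^r$ which depend on at most $k$ coordinates. The monomials $\prod_{i\in U}z_i$ with $|U|\le k$ are a basis of this space. Thus $rk(H,\mathcal S)=\sum_{j\le k}\binom rj$, and we apply Theorem 3 and Lemma 3.

(2) A given pattern on $2k$ given coordinates is missed with probability $(1-4^{-k})^e\le(2r)^{-3k}$. There are $\binom r{2k}4^k\le(2r)^{2k}$ choices of coordinates and pattern. $\square$

**Corollary 1.** *The clauses $D_r$ and $C_H$ are reduced definite clauses of one fixed finite language, and the designs can be chosen in each of the following ways. We write $\rho$ for $\rho(D_r,C_H)$.*

- *(a) The size $n$ of $C_H$ tends to infinity and $\rho\ge n^{(1/8-o(1))\log n}$.*
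- *(b) For each even $\ell\ge4$, $C_H$ has at most $\ell+2$ literals and $\rho>\frac12\binom{\ell}{\ell/2}$.*
- *(c) For all large $r$, $\rho\ge(5/4)^{r-o(r)}\,|H|$ and $0.72\,dc\le ds\le dc$.*

*Proof.* (a) Take $r=4^k$ and a design of strength $2k$ with at most $\lceil3k4^k\ln(2r)\rceil$ words. Then $\log n\le4k+O(\log k)$, whereas $\log\rho\ge k\log(r/k)=2k^2-k\log k$.

(b) We use a classical design [9]. Index the coordinates by the subsets of $[\ell]$ which have $\ell/2$ elements and contain $1$, so that $r=\frac12\binom\ell{\ell/2}$. For $j\in[\ell]$, the $j$-th word has a $1$ at the subsets containing $j$. Two different subsets of this kind meet, are incomparable, and do not cover $[\ell]$. Hence the design has strength 2, and $\rho\ge r+1$.

(c) The largest term of $\sum_j\binom rj4^{-j}=(5/4)^r$ is the one with index $k=\lfloor(r+1)/5\rfloor$. So $\binom rk\ge4^k(5/4)^r/(r+1)$. Theorem 4 gives a design with $|H|=O(4^kr\log r)$ and $\rho\ge\binom rk$, which proves the first claim. Also $ds\ge(\frac25+\log\frac54)\,r-O(\log r)$, where $\frac25+\log\frac54>0.72$, and $dc=r$. $\square$

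Up to the constant $1/8$, no other choice of $H$ and $\mathcal S$ in Theorem 3 improves on (a).

**Proposition 3.** *For all $H$ and $\mathcal S$, $rk(H,\mathcal S)\le\sum_{j\le\log|H|}\binom rj$.*

*Proof.* We show by induction on $|Y|$ that every real function $g$ on a non-empty set $Y$ of binary words is given by a polynomial of degree at most $\log|Y|$. This is clear for $|Y|=1$. Otherwise, some coordinate splits $Y$ into non-empty parts $Y_0$ and $Y_1$ with $|Y_1|\le|Y|/2$. Let $\lambda$ be the affine function of that coordinate which is $0$ on $Y_0$ and $1$ on $Y_1$. By induction, interpolate $g$ on $Y_0$ by $g_0$, and $g-g_0$ on $Y_1$ by $g_1$. Then $g_0+\lambda g_1$ is as required.

The column $(S,b)$ is a function of $z|_S$, which takes at most $|H|$ values on the closure. So all the columns are polynomials of degree at most $\log|H|$. $\square$

## 6 Programs

In [7], a *composed LOS* acts on a program by applying a chosen LOS to each clause, without producing the empty clause. We call it *copying* if all these LOS are copying.

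**Definition 7.** *The* error *of a program is $err_{\mathcal M}(P)=\max_{C\in P}err_{\mathcal M}(C)$.*

For definite programs, the condition that $T_{P_2}(I)\subseteq T_{P_1}(I)$ for all $I$ says that every inclusion $T_{P_1}(I)\subseteq J$ passes to $P_2$. Its relation with subsumption is treated in [13] and [7, Theorem 6]. The next theorem is the counterpart for inclusions which hold approximately.

**Theorem 5.** *For two programs $P_1$ and $P_2$, the following are equivalent:*

1. *Each clause of $P_2$ is robustly subsumed by a clause of $P_1$.*
2. *Some chain of composed copying LOS transforms $P_2$ into a subset of $P_1$.*
3. *There is $s\ge1$ such that $err_{\mathcal M}(P_1)\ge err_{\mathcal M}(P_2)^s$ on every sample.*
4. *For every $\varepsilon>0$ there is $\delta>0$ such that, on every sample, $err_{\mathcal M}(P_1)<\delta$ implies $err_{\mathcal M}(P_2)<\varepsilon$.*

*In that case, the shortest chain has length $d=\max_{D\in P_2}\min_{C\in P_1}dk(D,C)$, and (3) holds with $s=2^d$.*

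*Proof.* For a clause $D$, put $d(D)=\min_{C\in P_1}dk(D,C)$. If (1) holds, then $d$ is finite by Theorem 1. To each clause with $d(D)>0$ apply the first operator of a shortest chain towards $P_1$. The result is not empty, because LOS map the empty clause to itself. To each clause with $d(D)=0$ apply a copying LOS which fixes it; Lemma 1, with two new variables, provides one. After $d$ rounds we have a subset of $P_1$, which proves (2). No chain is shorter, since following a clause $D$ along a composed chain gives a chain from $D$ to a clause of $P_1$.

By Proposition 1, a composed chain of length $d$ gives (3) with $s=2^d$. The implication (3)⇒(4) is clear. If (1) is false for $D\in P_2$, Lemma 2 applied to $P_1$ and $D$ contradicts (4). $\square$

Corollary 1 applies to the programs $\{C_H\}$ and $\{D_r\}$. So, in the language of Section 5, the best exponent in (3) has no polynomial bound in the size of the programs, even for one non-recursive clause.

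## 7 Hypergraphs

For $r$-uniform hypergraphs $F$ and $G$, let $t(F,G)$ be the probability that a random mapping from the vertices of $F$ to those of $G$ sends every edge onto an edge. Let $E_r$ consist of a single edge. The *Sidorenko exponent* of an $r$-partite $F$ is [12]
$$s(F)=\sup\{s:\ t(F,G)=t(E_r,G)^s>0\text{ for some }G\}.$$
Sidorenko's inequality for $F$ states that $s(F)$ is the number of edges of $F$.

A design $H$ determines a hypergraph $F_H$ with the $2r$ vertices $x_i^0,x_i^1$ and the edges $\{x_1^{a_1},\dots,x_r^{a_r}\}$ for $a\in H$. Edges are unordered, so one more argument is needed to transfer our bound.

**Theorem 6.** *Let $1\le k\le r/2$. If $H$ has strength $2k$, then $s(F_H)\ge\sum_{j\le k}\binom rj$. In particular, for $r=4^k$ there is an $r$-partite $r$-uniform hypergraph $F$ with $2r$ vertices and $O(r\log^2r)$ edges such that*
$$s(F)\ge r^{(1/2-o(1))\log r}.$$

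*Proof.* Put $R=\sum_{j\le k}\binom rj$, and take $A$ from Proposition 2 for the family of all $k$-element sets. Let $G$ have vertex set $X\times[r]$ and edges $\{(\xi_1,1),\dots,(\xi_r,r)\}$ for $\xi\in A$. Then $t(E_r,G)=r!\,r^{-r}\alpha(A)$. Also $t(F_H,G)>0$, because $F_H$ can be mapped onto one edge.

Any two vertices of $F_H$ with different subscripts lie in a common edge, so a homomorphism sends them to different parts of $G$. Hence $x_1^0,\dots,x_r^0$ occupy all the parts, and each $x_i^1$ goes to the same part as $x_i^0$. Therefore
$$t(F_H,G)=r^{-2r}\sum_{\pi}t_{H^\pi}(A),$$
where $\pi$ ranges over the permutations of $[r]$ and $H^\pi$ is $H$ with its coordinates permuted. Each $H^\pi$ has strength $2k$, so $t(F_H,G)\le c_rq^{-mR}$. Thus
$$c_r\,q^{-mR}\ge\Big(\frac{r!}{2r^rQ}\Big)^{s(F_H)}.$$
As in Theorem 3, we let $q\to\infty$ and then $m\to\infty$, and obtain $s(F_H)\ge R$. The last assertion follows from Theorem 4(2) and $R\ge(r/k)^k$, with $k=\frac12\log r$. $\square$

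The designs of Corollary 1(b) give hypergraphs whose exponent is exponential in their number of edges. Those of Corollary 1(c) show that a bound $s(F)\le\kappa_r\,e(F)$ for all $r$-partite $r$-uniform $F$ with $e(F)$ edges would require $\kappa_r\ge(5/4)^{r-o(r)}$.

There is also a consequence for the largest number $ex(N,F)$ of edges in an $F$-free hypergraph on $N$ vertices. Nie and Spiro [15, Corollary 2.2], refining [3], prove the following. If $F$ has $v$ vertices and $t(F,G)=t(E_r,G)^s>0$ for some $G$ and some $s\ge e(F)\ge2$, then $ex(N,F)=\Omega(N^{r-(v-r)/(s-1)})$.

For the hypergraphs of Theorem 6 with $r=4^k$ large, this gives $ex(N,F)=\Omega(N^{r-\varepsilon_r})$ with $\varepsilon_r=r^{-(1/2-o(1))\log r}$. The deletion method only gives $\varepsilon_r=r/(e(F)-1)$, which is $\Omega(1/\log^2r)$.

## 8 Related Work and Examples

The LOS, their composed version and the quasi-metric $dc$ come from [7]. So do the decomposition of a substitution into single bindings and the max–min formula for programs, which we have adapted in Theorems 1 and 5. Measuring a formula by the probability of a random assignment is the statistical semantics studied by Halpern [8]. Kuželka et al. [11] bound the number of wrong facts inferred from imperfect rules, which is a different question.

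Optimal exponents between homomorphism counts were studied by Kopparty and Rossman [10], and between graph densities by Stoner [21]. The convexity argument in Proposition 1 is classical; it is the one used by Erdős [4] for complete partite hypergraphs.

Sidorenko [20] conjectured his inequality for all bipartite graphs. A counterexample was recently announced [16], but the exponent of a bipartite graph with $e$ edges and $v$ vertices is at most $e+v/2$, by a theorem of Conlon, Fox and Sudakov [2] (see [12]).

For hypergraphs, Sidorenko already knew that the inequality fails for the loose triangle, which is $F_H$ for $H=\{100,010,001\}$. Its exponent is 4 [5,14]. Conlon, Lee and Sidorenko [3] found many further counterexamples. Nie and Spiro [15] showed that the $r$-uniform expansion of the complete $k$-uniform hypergraph on $k+1$ vertices has exponent $k+1+1/(r-k)$. Lee [12] obtained general upper bounds, which are polynomial in the number of vertices when $r$ is fixed.

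Forcing linear equations by prescribing inner products goes back to Behrend [1], whose construction underlies that of Ruzsa and Szemerédi [19]. The closest form is the geometric construction of Gowers and Janzer [6], used in [15]. When $\mathcal S$ consists of singletons, Proposition 2 is a variant of it, and the case $k=1$ of Theorem 6 could be deduced from their work.

With singletons, however, the rank is at most $r+1$. The superpolynomial bound comes from attaching independent vectors to sets of arguments and combining the rank bound with covering arrays. The relation between strength $2k$ and polynomials of degree $k$ is familiar from Rao's bound [18]. An orthogonal array of strength $2k$ must show all the patterns equally often, and needs $\sum_{j\le k}\binom rj$ rows. A covering array needs far fewer, by the standard argument of Theorem 4(2) (see [9]), yet its exponent still obeys Rao's bound.

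Table 1 gives some values for the clauses of Corollary 1(a).

**Table 1.** Size and exponent for $r=4^k$

| $k$ | $dc(D_r,C_H)$ | Literals, at most | Size, at most | Exponent, at least |
|---|---|---|---|---|
| 4 | 256 | $2.0\cdot10^4$ | $9.9\cdot10^6$ | $1.7\cdot10^8$ |
| 5 | 1024 | $1.2\cdot10^5$ | $2.4\cdot10^8$ | $9.2\cdot10^{12}$ |
| 6 | 4096 | $6.7\cdot10^5$ | $5.5\cdot10^9$ | $6.5\cdot10^{18}$ |
| 8 | 65536 | $1.9\cdot10^7$ | $2.5\cdot10^{12}$ | $8.4\cdot10^{33}$ |

## 9 Conclusions and Future Work

The copying LOS generate exactly those generalizations, of clauses and of programs, whose approximate truth guarantees the approximate truth of the original. A chain of length $d$ bounds the exponent of this guarantee by $2^d$, and that bound can be attained. When literals may have arbitrarily many variables, no polynomial in the size of the clauses bounds the exponent. The same is true of the Sidorenko exponent when the uniformity is unbounded.

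These are worst-case results. The samples of Proposition 2 are very large and their errors are very small, and we make no claim about typical data.

Two questions remain open. First, for clauses of size $n$ the largest finite value of $ds$ lies between $\Omega(\log^2n)$ and $O(n)$. By Proposition 3, a larger order of growth cannot be obtained from Theorem 3. Second, we do not know whether a finite exponent is always polynomial in the size when the number of variables in each literal is bounded.
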